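# QUANTIFIER-FREE DESCRIPTION OF THE SOLUTION SET OF AN INTERVAL SYSTEM OF LINEAR EQUATIONS WITH A BRANCHING QUANTIFIER PREFIX

Claude

*Autonomous unpublished manuscript*

## Introduction

When the coefficients of a linear model are known only within bounds, some of them act as disturbances, while others can be adjusted to compensate. Whether compensation is possible depends on what is known when each adjustment is made. Interval analysis expresses this by attaching a quantifier prefix to the system

$$\mathbf A x=\mathbf b,\tag{1}$$

where $\mathbf A$ is an interval $m\times n$ matrix, $\mathbf b$ is an interval $m$-vector and $x\in\mathbb R^n$. Interval objects are printed in bold.

The prefix consisting of existential quantifiers was treated by W. Oettli and W. Prager (1964) [1]. S. P. Shary (1995; see [2]) introduced AE-solutions, whose prefix has the form $\forall\dots\forall\,\exists\dots\exists$. Write $\mathbf A=\mathbf A^\forall+\mathbf A^\exists$ and $\mathbf b=\mathbf b^\forall+\mathbf b^\exists$, separating the entries according to their quantifiers.

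**Theorem 1** (S. P. Shary, J. Rohn; see [2]). A vector $x$ is an AE-solution of (1) if and only if $\mathbf A^\forall x-\mathbf b^\forall\subseteq\mathbf b^\exists-\mathbf A^\exists x$. Equivalently,

$$|Cx-c|\le D|x|+d,\tag{2}$$

where $C=\operatorname{mid}\mathbf A$, $c=\operatorname{mid}\mathbf b$, $D=\operatorname{rad}\mathbf A^\exists-\operatorname{rad}\mathbf A^\forall$ and $d=\operatorname{rad}\mathbf b^\exists-\operatorname{rad}\mathbf b^\forall$.

Quantifiers in an arbitrary linear order were studied by A. A. Vatolin (1984) [3] for nonnegative $x$, and by I. A. Sharaya (2014) [4], who settled the case of inequalities. V. Kreinovich (2014) [5] gave an $O(mn)$ membership test. For equations, a complete description was found by A. V. Lakeyev and I. A. Sharaya (2018) [6]. They work in ordered vector spaces $\mathbb E,\mathbb F$ with the formula

$$
(\forall A'_\kappa,b'_\kappa)(\exists A''_\kappa,b''_\kappa)\dots(\forall A'_1,b'_1)(\exists A''_1,b''_1)\quad
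\sum_{i=1}^\kappa(A'_i+A''_i)x=\sum_{i=1}^\kappa(b'_i+b''_i).\tag{3}
$$

The variables range over intervals $\mathbf A'_i,\mathbf A''_i$ of linear operators $\mathbb E\to\mathbb F$ and intervals $\mathbf b'_i,\mathbf b''_i$ in $\mathbb F$.

**Theorem 2** (Lakeyev and Sharaya [6, Theorem 3]). Suppose that all the sets $\mathbf A'_ix$, $\mathbf A''_ix$ ($x\in\mathbb E$) are intervals, and that sums of intervals in $\mathbb F$ are intervals. Then (3) is equivalent to

$$
\begin{gathered}
\sum_{i=1}^\kappa(\mathbf A'_ix-\mathbf b'_i)\subseteq\sum_{i=1}^\kappa(\mathbf b''_i-\mathbf A''_ix),\\
\sum_{i=1}^l\operatorname{wid}(\mathbf A'_ix-\mathbf b'_i)\le\sum_{i=1}^l\operatorname{wid}(\mathbf b''_i-\mathbf A''_ix),\qquad l=1,\dots,\kappa-1.
\end{gathered}\tag{4}
$$

Later, É. Goubault and S. Putot (2023) [7] obtained an exact formula of this kind for one scalar affine equation and used it to approximate nonlinear and vector problems. This work is continued in [8]. AE-solutions of systems with dependent coefficients were described by E. D. Popova (2012) [9].

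In all these papers the quantifiers stand in a line. Hence, of any two adjustable parameters, one is chosen with all the information available to the other. This excludes even the equation $a_1x_1+a_2x_2=b_0+b_1+b_2$ in which $b_1$ is chosen knowing only $a_1$, $b_2$ knowing only $a_2$, and $b_0$ knowing both. Such conditions require the branching quantifiers of L. Henkin (1961) [10]. These quantify over functions, so the usual elimination procedures for real variables do not apply. Nor is there, in general, an outermost block on which to base the induction of [6]. I know of no earlier description of the resulting solution sets.

The aim of this paper is to extend Theorem 2 to every finite branching prefix. Theorem 3 does so under the hypotheses of Theorem 2, and weakens the hypothesis on the universal operators. The chain of inequalities in (4) is replaced by a family of inequalities of Hall type. No member of this family can be omitted in general, and the hypothesis on sums of intervals is necessary (Propositions 1 and 2).

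We then obtain inequalities with moduli, both for the spaces treated in [6] and when $\mathbb F$ is a Dedekind complete vector lattice and $\mathbb E$ has a generating cone (Theorem 5). Finally, in finite dimensions, we let existential parameters observe one another. If each of them occurs in one equation and the observation graph satisfies a condition on paths, a similar description holds and affine strategies suffice (Theorem 6).

## 1. Interval systems of linear equations in $\mathbb R^n$ with a branching prefix

Let $I$ and $J$ be disjoint finite nonempty sets. They index the universal and the existential parameters, respectively.

**Definition 1.** A *branching prefix* is a relation $\Gamma\subseteq I\times J$. For $j\in J$ and $S\subseteq I$ put

$$I_j=\{i\in I:(i,j)\in\Gamma\},\qquad N(S)=\{j\in J:I_j\cap S\ne\emptyset\},$$

and write $N(i)=N(\{i\})$.

Thus $I_j$ lists the universal parameters known when parameter $j$ is chosen, and $N(S)$ lists the existential parameters that can react to $S$.

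Take interval $m\times n$ matrices $\mathbf A'_i,\mathbf A''_j$ and interval $m$-vectors $\mathbf b'_i,\mathbf b''_j$. Put $P_i=\mathbf A'_i\times\mathbf b'_i$ and $Q_j=\mathbf A''_j\times\mathbf b''_j$. For $p_i=(A'_i,b'_i)\in P_i$ and $q_j=(A''_j,b''_j)\in Q_j$, consider the equation

$$\Big(\sum_{i\in I}A'_i+\sum_{j\in J}A''_j\Big)x=\sum_{i\in I}b'_i+\sum_{j\in J}b''_j.\tag{5}$$

**Definition 2.** A vector $x$ belongs to the *solution set* $\Xi_\Gamma$ if there are maps

$$f_j:\prod_{i\in I_j}P_i\to Q_j,\qquad j\in J,$$

such that (5) holds for all $(p_i)\in\prod_{i\in I}P_i$ when $q_j=f_j\big((p_i)_{i\in I_j}\big)$. The family $(f_j)$ is called a *strategy*.

The maps may depend on $x$, and no regularity is required of them. If $I_j$ is empty, $f_j$ is a constant. We use the axiom of choice freely. Quantifiers on individual entries of (1) are covered by letting each $P_i$ and $Q_j$ carry one entry, with zeros elsewhere.

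AE-solutions correspond to $\Gamma=I\times J$. Introducing Skolem functions shows that (3) corresponds to

$$\Gamma_\kappa=\{(i,j):j\le i\},$$

where $I$ and $J$ are two copies of $\{1,\dots,\kappa\}$.

The following sets will take the place of the initial segments in (4).

**Definition 3.** A nonempty set $S\subseteq I$ is called

1. *connected* if it cannot be split into nonempty parts $S_1,S_2$ with $N(S_1)\cap N(S_2)=\emptyset$;
2. *closed* if it contains every $i$ such that $\emptyset\ne N(i)\subseteq N(S)$;
3. *essential* if it is connected and closed, and $N(S)\ne J$.

The family of essential sets is denoted by $\mathcal S(\Gamma)$.

**Remark 1.** The prefix $I\times J$ has no essential sets. For $\Gamma_\kappa$ we have $N(S)=\{1,\dots,\max S\}$, so the essential sets are exactly $\{1,\dots,l\}$ with $1\le l\le\kappa-1$.

## 2. Linear equations with a branching prefix in ordered vector spaces

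Let $\mathbb E$ and $\mathbb F$ be real ordered vector spaces with positive cones $\mathbb E_+$ and $\mathbb F_+$. An interval is a set $[\underline a,\overline a]=\{a:\underline a\le a\le\overline a\}$ with $\underline a\le\overline a$. For linear operators $\mathbb E\to\mathbb F$, the relation $A\le B$ means that $Ay\le By$ for all $y\in\mathbb E_+$. An *interval operator* is an interval for this relation.

We put $\mathbf Ax=\{Ax:A\in\mathbf A\}$. Sums of sets are taken elementwise, and an empty sum is zero.

**Definition 2a.** For interval operators $\mathbf A'_i,\mathbf A''_j$ and intervals $\mathbf b'_i,\mathbf b''_j$ in $\mathbb F$, the solution set $\Xi_\Gamma\subseteq\mathbb E$ of (5) is defined as in Definition 2.

We say that $\mathbb F$ has the *Riesz property* if

$$[\underline a,\overline a]+[\underline b,\overline b]=[\underline a+\underline b,\ \overline a+\overline b]$$

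for all intervals in $\mathbb F$. This is the second hypothesis of Theorem 2. Every vector lattice has this property.

By [6, Lemma 1], the Riesz property is equivalent to the following: whenever $a_1,a_2\le b_1,b_2$, some $t$ satisfies $a_1,a_2\le t\le b_1,b_2$. Induction on the number of lower elements, and then on the number of upper elements, gives *finite interpolation*. That is, if $L,U\subseteq\mathbb F$ are finite and nonempty and every element of $L$ is below every element of $U$, then some $t$ lies above $L$ and below $U$.

If a nonempty set $U\subseteq\mathbb F$ has a supremum and an infimum, put

$$\operatorname{wid}U=\sup U-\inf U.$$

The supremum of a finite sum of such sets is the sum of their suprema, as one sees by taking suprema one summand at a time. The same holds for infima.

## 3. Quantifier-free description of the solution set in interval arithmetic

For elements $s_i,r_j\in\mathbb F_+$ we write $s(S)=\sum_{i\in S}s_i$ and $r(T)=\sum_{j\in T}r_j$. We need two lemmas on the inequalities

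$$s(S)\le r(N(S)).\tag{6}$$

**Lemma 1.** If $s(I)\le r(J)$ and (6) holds for all essential $S$, then (6) holds for all $S\subseteq I$.

**Proof.** By repeated splitting, any nonempty $S$ is a disjoint union of connected sets whose images under $N$ are pairwise disjoint. Both sides of (6) add over these parts, so we may assume that $S$ is connected.

If $N(S)=J$, then $s(S)\le s(I)\le r(J)$. Otherwise put

$$\overline S=S\cup\{i:\emptyset\ne N(i)\subseteq N(S)\}.$$

Then $N(\overline S)=N(S)$ and $\overline S$ is closed. In any splitting of $\overline S$ into two parts with disjoint images, the connected set $S$ lies in one part, and every added element must lie in that same part. So $\overline S$ is connected, hence essential, and $s(S)\le s(\overline S)\le r(N(S))$. This proves the lemma.

For $\mathbb F=\mathbb R$, the next lemma is the supply–demand theorem of D. Gale [11], a weighted form of P. Hall's theorem [12]. Vector-valued flow theorems were studied by M. M. Neumann [13]. We give a proof that uses only the Riesz property. Its union–intersection step is the familiar one from proofs of the scalar theorem.

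**Lemma 2.** Let $\mathbb F$ have the Riesz property, and let (6) hold for all $S\subseteq I$. Then there are $w_{ij}\in\mathbb F_+$, equal to zero for $(i,j)\notin\Gamma$, such that

$$\sum_{j\in J}w_{ij}=s_i\quad(i\in I),\qquad\sum_{i\in I}w_{ij}\le r_j\quad(j\in J).\tag{7}$$

**Proof.** We use induction on $|\Gamma|$. If $\Gamma$ is empty, (6) gives $s_i=0$ for all $i$, and we take $w_{ij}=0$.

Otherwise choose $(i_0,j_0)\in\Gamma$. Let $\Gamma'=\Gamma\setminus\{(i_0,j_0)\}$, and let $N'$ be the corresponding map. Call a pair of sets $S\subseteq I$, $T\subseteq J$ *admissible* if $N'(S)\subseteq T$, and put $\gamma(S,T)=r(T)-s(S)$. If an admissible pair has $i_0\notin S$ or $j_0\in T$, then $N(S)\subseteq T$. Hence

$$\gamma(S,T)\ge0\quad\text{for admissible }(S,T)\text{ with }i_0\notin S\text{ or }j_0\in T.\tag{8}$$

Consider the finite sets

$$L=\{0\}\cup\{-\gamma(S_1,T_1):(S_1,T_1)\text{ admissible},\ i_0\in S_1,\ j_0\notin T_1\},$$

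$$U=\{s_{i_0}\}\cup\{\gamma(S_2,T_2):(S_2,T_2)\text{ admissible},\ i_0\notin S_2,\ j_0\in T_2\}.$$

We claim that every element of $L$ is below every element of $U$. For the element $0$ this follows from (8) and $s_{i_0}\ge0$. Next, (8) gives

$$s_{i_0}+\gamma(S_1,T_1)=\gamma(S_1\setminus\{i_0\},T_1)\ge0.$$

Finally,

$$\gamma(S_1,T_1)+\gamma(S_2,T_2)=\gamma(S_1\cup S_2,T_1\cup T_2)+\gamma(S_1\cap S_2,T_1\cap T_2).$$

Both pairs on the right are admissible. Since $j_0\in T_1\cup T_2$ and $i_0\notin S_1\cap S_2$, both terms are nonnegative by (8). The claim follows.

By finite interpolation, choose $t$ above $L$ and below $U$. Then $0\le t\le s_{i_0}$, and the pair $(\emptyset,\{j_0\})$ shows that $t\le r_{j_0}$. Replace $s_{i_0}$ by $s_{i_0}-t$ and $r_{j_0}$ by $r_{j_0}-t$.

This increases $\gamma(S,T)$ by $t$ when $i_0\in S$ and $j_0\notin T$. It decreases $\gamma(S,T)$ by $t$ when $i_0\notin S$ and $j_0\in T$. In the other cases $\gamma(S,T)$ is unchanged. By the choice of $t$ and by (8), the new value is nonnegative for every admissible pair.

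Taking $T=N'(S)$, we see that the new data satisfy (6) for $\Gamma'$. Apply the induction hypothesis, and then set $w_{i_0j_0}=t$. This proves the lemma.

We can now state the main result.

**Theorem 3.** Let $\mathbb E,\mathbb F$ be ordered vector spaces, let $\Gamma\subseteq I\times J$ be any branching prefix for (5), and let $x\in\mathbb E$. Suppose that

1. each set $\mathbf A''_jx$ is an interval, and each set $\mathbf A'_ix$ has a supremum and an infimum in $\mathbb F$;
2. $\mathbb F$ has the Riesz property.

Then $x\in\Xi_\Gamma$ if and only if

$$\sum_{i\in I}(\mathbf A'_ix-\mathbf b'_i)\subseteq\sum_{j\in J}(\mathbf b''_j-\mathbf A''_jx),\tag{9}$$

$$\sum_{i\in S}\operatorname{wid}(\mathbf A'_ix-\mathbf b'_i)\le\sum_{j\in N(S)}\operatorname{wid}(\mathbf b''_j-\mathbf A''_jx),\qquad S\in\mathcal S(\Gamma).\tag{10}$$

**Proof.** Put $U_i=\mathbf A'_ix-\mathbf b'_i$ and $V_j=\mathbf b''_j-\mathbf A''_jx$. By the hypotheses, $V_j$ is an interval $[\underline v_j,\overline v_j]$, and $U_i$ has an infimum $\underline u_i$ and a supremum $\overline u_i$. Let $s_i=\overline u_i-\underline u_i$ and $r_j=\overline v_j-\underline v_j$. With $u_i=A'_ix-b'_i$ and $v_j=b''_j-A''_jx$, equation (5) reads

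$$\sum_{i\in I}u_i=\sum_{j\in J}v_j.\tag{11}$$

*Necessity.* Take a strategy showing that $x\in\Xi_\Gamma$. Inclusion (9) follows at once from (11).

Let $S$ be any subset of $I$. Fix $p_i$ for $i\notin S$, and let the remaining $p_i$ vary independently. For $j\notin N(S)$ the arguments of $f_j$ are fixed, so $v_j$ is constant. Thus

$$e=\sum_{i\notin S}u_i-\sum_{j\notin N(S)}v_j$$

is constant, and (11) gives $e+\sum_{i\in S}U_i\subseteq\sum_{j\in N(S)}V_j$. Passing to suprema and infima, we obtain

$$e+\sum_{i\in S}\overline u_i\le\sum_{j\in N(S)}\overline v_j,\qquad e+\sum_{i\in S}\underline u_i\ge\sum_{j\in N(S)}\underline v_j.$$

Subtraction gives $s(S)\le r(N(S))$. In particular, (10) holds.

*Sufficiency.* Assume (9) and (10), and put $c=\sum_i\underline u_i-\sum_j\underline v_j$. Passing to infima and suprema in (9) gives

$$0\le c\le r(J)-s(I).$$

Hence $s(I)\le r(J)$, and Lemmas 1 and 2 provide elements $w_{ij}$ satisfying (7).

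Put $\sigma_j=r_j-\sum_iw_{ij}\ge0$. Since $\sum_j\sigma_j=r(J)-s(I)$, the Riesz property gives a decomposition

$$c=\sum_{j\in J}c_j,\qquad0\le c_j\le\sigma_j.$$

For each $i\in I$ and $u\in U_i$ we have $0\le u-\underline u_i\le s_i=\sum_{j\in N(i)}w_{ij}$. Using the Riesz property again, fix a decomposition

$$u-\underline u_i=\sum_{j\in N(i)}z_{ij}(u),\qquad0\le z_{ij}(u)\le w_{ij}.$$

Given the universal parameters, and hence the elements $u_i$, define

$$v_j=\underline v_j+c_j+\sum_{i\in I_j}z_{ij}(u_i).$$

This element depends only on the $p_i$ with $i\in I_j$. It lies in $V_j$, because

$$0\le v_j-\underline v_j\le\sigma_j+\sum_iw_{ij}=r_j.$$

Moreover,

$$\sum_jv_j=\sum_j\underline v_j+c+\sum_i(u_i-\underline u_i)=\sum_iu_i.$$

For each $v\in V_j$, fix a pair $(A'',b'')\in Q_j$ with $b''-A''x=v$. Let $f_j$ return the pair assigned to $v_j$. With this strategy, (11) holds for all values of the universal parameters, so $x\in\Xi_\Gamma$. This proves the theorem.

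**Remark 2.** By Remark 1, for $\Gamma=\Gamma_\kappa$ conditions (9) and (10) are exactly (4). So Theorem 2 is a special case of Theorem 3.

The next two propositions show that the description is sharp. The role of connectedness in the first is analogous to its role for the Gale–Hoffman inequalities in [14].

**Proposition 1.** For every $\Gamma$ and every $S\in\mathcal S(\Gamma)$ there is an equation (5), with $\mathbb E=\mathbb F=\mathbb R$, for which the inequality (10) indexed by $S$ fails, while (9) and all other inequalities (10) hold.

**Proof.** Take zero operators, $\mathbf b'_i=[-s_i,s_i]$ and $\mathbf b''_j=[-r_j,r_j]$, where

$$s_i=\begin{cases}|N(i)|+1/|S|,&i\in S,\\0,&i\notin S,\end{cases}\qquad
r_j=\begin{cases}|I_j\cap S|,&j\in N(S),\\ s(S),&j\notin N(S).\end{cases}$$

Counting the pairs of $\Gamma$ with first entry in $S$ gives $s(S)=r(N(S))+1$. So the inequality for $S$ fails. Since $N(S)\ne J$, we have $s(I)\le r(J)$, which is (9).

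Let $S'\ne S$ be essential. Its inequality clearly holds if $S'\cap S=\emptyset$ or $N(S')\not\subseteq N(S)$. Assume that neither is the case.

Then $S'\subseteq S$. This is clear if $|S'|=1$. If $|S'|>1$, connectedness of $S'$ gives $N(i)\ne\emptyset$ for all $i\in S'$, and closedness of $S$ applies.

Thus $S'$ is a proper nonempty subset of the connected set $S$. So some $(i,j)\in\Gamma$ has $i\in S\setminus S'$ and $j\in N(S')$. Therefore

$$r(N(S'))\ge\sum_{i\in S'}|N(i)|+1\ge s(S').$$

This proves the proposition.

**Proposition 2.** Let $\mathbb F$ be an ordered vector space. Suppose that (9) and (10) imply $x\in\Xi_{\Gamma_3}$ for all equations with prefix $\Gamma_3$, $\mathbb E=\mathbb R$ and zero operators. Then $\mathbb F$ has the Riesz property.

**Proof.** Let $y,z\in\mathbb F_+$. Choose the right-hand sides so that, in the notation of the proof of Theorem 3,

$$U_1=U_3=\{0\},\qquad U_2=V_3=[0,y+z],\qquad V_1=[0,y],\qquad V_2=[0,z].$$

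Inclusion (9) holds because $0\in V_1+V_2$. The inequalities (10) read $0\le y$ and $y+z\le y+z$. So there is a strategy satisfying (11).

The map $f_3$ depends only on $p_3$, which has one possible value. Hence $v_3$ is constant. For $u_2=0$ we have $v_1+v_2+v_3=0$ with all terms nonnegative, so this constant is zero. Letting $u_2$ vary gives $[0,y+z]\subseteq[0,y]+[0,z]$. The opposite inclusion always holds, and translation gives the Riesz property. This proves the proposition.

## 4. The Oettli–Prager formula and a description by inequalities with moduli

We first determine when the images $\mathbf Ax$ are automatically intervals. A *K-space* is a Dedekind complete vector lattice. The cone $\mathbb E_+$ is *generating* if $\mathbb E=\mathbb E_+-\mathbb E_+$.

We use the Hahn–Banach–Kantorovich theorem [15, Chapter 1]. It states that if $\mathbb F$ is a K-space and $\pi:\mathbb E\to\mathbb F$ is sublinear, then a linear operator dominated by $\pi$ on a subspace extends to a linear operator dominated by $\pi$ on $\mathbb E$.

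The implication (a)⇒(b) below is a standard use of this theorem; compare the treatment of interval operators by S. S. Kutateladze [16]. The converse is in the spirit of the Bonnice–Silverman theorem [17].

**Theorem 4.** For an ordered vector space $\mathbb F$ with a generating cone, the following are equivalent:

(a) $\mathbb F$ is a K-space;

(b) $\mathbf Ax$ is an interval for every ordered vector space $\mathbb E$ with a generating cone, every interval operator $\mathbf A$ from $\mathbb E$ to $\mathbb F$, and every $x\in\mathbb E$.

In this case, for such $\mathbb E$ and $\mathbf A=[\check A-\Delta,\check A+\Delta]$,

$$\mathbf Ax=\big[\check Ax-\Delta\langle x\rangle,\ \check Ax+\Delta\langle x\rangle\big],\qquad\Delta\langle x\rangle=\inf\{\Delta y:-y\le x\le y\}.\tag{12}$$

**Proof.** (a)⇒(b). Elements $y$ with $-y\le x\le y$ exist because $\mathbb E_+$ is generating, and all of them are nonnegative. So $\pi(x)=\Delta\langle x\rangle$ is defined. The map $\pi$ is sublinear and even.

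A linear operator $H$ satisfies $-\Delta\le H\le\Delta$ if and only if it is dominated by $\pi$. Indeed, if $-\Delta\le H\le\Delta$ and $-y\le z\le y$, then

$$Hz=H\tfrac{y+z}2-H\tfrac{y-z}2\le\Delta\tfrac{y+z}2+\Delta\tfrac{y-z}2=\Delta y,$$

so $Hz\le\pi(z)$. Conversely, domination gives $\pm Hz\le\pi(z)\le\Delta z$ for $z\ge0$.

It follows that $[-\Delta,\Delta]x\subseteq[-\pi(x),\pi(x)]$. For $x=0$ both sets are $\{0\}$. If $x\ne0$ and $-\pi(x)\le v\le\pi(x)$, the operator $\lambda x\mapsto\lambda v$ is dominated by $\pi$ on $\mathbb Rx$. A dominated extension $H$ lies in $[-\Delta,\Delta]$ and satisfies $Hx=v$. This gives (12).

(b)⇒(a). Let $M\subseteq\mathbb F_+$ be nonempty. Let $\mathbb E$ have a basis consisting of $e$ and elements $y_\mu$, $\mu\in M$. Order it by the cone generated by all $y_\mu\pm e$. This cone is generating. It is also pointed, since the sum of the $y_\mu$-coordinates is positive on its nonzero elements.

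Define a positive operator $\Delta$ by $\Delta e=0$ and $\Delta y_\mu=\mu$. Then $H\in[-\Delta,\Delta]$ means that

$$-\mu\le Hy_\mu\pm He\le\mu\qquad(\mu\in M).$$

These inequalities imply $-\mu\le He\le\mu$. Conversely, every value of $He$ satisfying the latter inequalities is attained by taking $Hy_\mu=0$. Hence

$$[-\Delta,\Delta]e=\bigcap_{\mu\in M}[-\mu,\mu].$$

By (b), this set has a greatest element $a(M)$. The set contains all nonnegative lower bounds of $M$, including $0$. So $a(M)$ is the greatest nonnegative lower bound of $M$.

Now let $t$ be any lower bound of $M$. Choose $\mu_0\in M$ and put $h=\mu_0-t\ge0$. Both $h$ and $t+h$ are nonnegative lower bounds of $M+h$. Therefore $a'=a(M+h)-h$ is a lower bound of $M$ with $a'\ge0$ and $a'\ge t$. Consequently $t\le a'\le a(M)$, and $a(M)=\inf M$.

By translation, every nonempty set that is bounded below has an infimum. Since $\mathbb F_+$ is generating, every two-element set is bounded below. Thus $\mathbb F$ is a K-space. This proves the theorem.

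If $\mathbb E$ is a vector lattice, then $\Delta\langle x\rangle=\Delta|x|$. In [6, Lemma 3 and Theorem 5], formula (12) and the Riesz property of $\mathbb F$ are proved under the following two assumptions:

- (C) if $0\le u\le v$ in $\mathbb F$, then $\tau v=u$ for some linear operator $0\le\tau\le\mathrm{id}_{\mathbb F}$;
- (D) $\mathbb E$ is a vector lattice, and if $u\wedge v=0$ in $\mathbb E$, then $\zeta u=u$ and $\zeta v=0$ for some linear operator $0\le\zeta\le\mathrm{id}_{\mathbb E}$.

Theorem 4 also admits spaces $\mathbb E$ that are not lattices, such as the symmetric matrices ordered by positive semidefiniteness.

Write $\mathbf A'_i=[\check A'_i-\Delta'_i,\check A'_i+\Delta'_i]$ and $\mathbf b'_i=[\check b'_i-\delta'_i,\check b'_i+\delta'_i]$, and use the same notation with double primes.

**Theorem 5.** Suppose either that $\mathbb F$ is a K-space and $\mathbb E_+$ is generating, or that (C) and (D) hold. Put

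$$z=\sum_{i\in I}(\check A'_ix-\check b'_i)+\sum_{j\in J}(\check A''_jx-\check b''_j).$$

For every branching prefix $\Gamma$, we have $x\in\Xi_\Gamma$ if and only if

$$\pm z+\sum_{i\in I}\big(\Delta'_i\langle x\rangle+\delta'_i\big)\le\sum_{j\in J}\big(\Delta''_j\langle x\rangle+\delta''_j\big)\quad\text{for both signs},\tag{13}$$

$$\sum_{i\in S}\big(\Delta'_i\langle x\rangle+\delta'_i\big)\le\sum_{j\in N(S)}\big(\Delta''_j\langle x\rangle+\delta''_j\big),\qquad S\in\mathcal S(\Gamma).\tag{14}$$

If $\mathbb F$ is a vector lattice, $\pm z$ may be replaced by $|z|$.

**Proof.** In both cases $\mathbb F$ has the Riesz property and (12) holds, so Theorem 3 applies. The interval $U_i$ has midpoint $\check A'_ix-\check b'_i$ and radius $\Delta'_i\langle x\rangle+\delta'_i$. The interval $V_j$ has midpoint $\check b''_j-\check A''_jx$ and radius $\Delta''_j\langle x\rangle+\delta''_j$. Comparing endpoints turns (9) into (13), and dividing (10) by two gives (14). This proves the theorem.

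In finite dimensions the sets $\Xi_\Gamma$ are therefore still AE-solution sets. However, removing the branching may require exponentially many equations.

**Proposition 3.** Let $\mathbb E=\mathbb R^n$ and $\mathbb F=\mathbb R^m$ be ordered coordinatewise.

1. The set $\Xi_\Gamma$ is the AE-solution set of a system of $m(|\mathcal S(\Gamma)|+1)$ equations.
2. For every $n$ there is a single equation, with $2n+1$ scalar parameters, for which this number equals $2^n-1$ and cannot be reduced while keeping the same unknowns. Any system (3) with $M$ equations and the same solution set has $\kappa M\ge2^n-1$.

**Proof.** Conditions (13) and (14) form a system (2) with $m(|\mathcal S(\Gamma)|+1)$ rows. By [6, Proposition 1], every system (2) describes the AE-solution set of an interval system with the same number of rows. This gives the first assertion.

For the second, consider

$$a_1x_1+\dots+a_nx_n=b_0+b_1+\dots+b_n,$$

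with all parameters in $[-1,1]$. The $a_i$ are universal and the $b_j$ are existential. The parameter $b_0$ knows all the $a_i$, while $b_j$ knows only $a_j$ for $j\ge1$. The essential sets are the $2^n-2$ nonempty proper subsets of $I=\{1,\dots,n\}$. By Theorem 5,

$$\Xi_\Gamma=\Big\{x:\ \sum_{i\in S}|x_i|\le|S|+1\ \text{ for all nonempty }S\subseteq I\Big\}.$$

Let $x^S$ have coordinates $1+1/|S|$ on $S$ and $1/2$ elsewhere. For nonempty $S'$,

$$\sum_{i\in S'}x^S_i-|S'|=\frac{|S'\cap S|}{|S|}-\frac{|S'\setminus S|}2\le1,$$

with equality only for $S'=S$. So the full-dimensional polytope $\Xi_\Gamma\cap\mathbb R^n_+$ has $2^n-1$ facets that do not lie in coordinate hyperplanes.

Suppose that $\Xi_\Gamma$ is the AE-solution set of $M$ equations. By Theorem 1 it is described by a system (2) with $M$ rows. The set is invariant under changes of sign of the coordinates. Maximizing each row of (2) over these changes shows that every $x\in\Xi_\Gamma$ satisfies

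$$|C|\,|x|+|c|\le D|x|+d.$$

Conversely, this inequality implies (2). Hence

$$\Xi_\Gamma\cap\mathbb R^n_+=\{x\ge0:(|C|-D)x\le d-|c|\}.$$

Each facet needs its own inequality, so $M\ge2^n-1$.

Finally, by the first assertion and Remark 1, a system (3) with $M$ equations is equivalent to an AE-system with $\kappa M$ equations. This proves the proposition.

## 5. Affine strategies and observation of existential parameters

In finite dimensions we can allow more. A universal parameter may occur in several equations, and the parameters may range over complex discs. An existential parameter may also observe another existential parameter without knowing what that one observed.

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $\mathbb D=\{t\in\mathbb K:|t|\le1\}$. Consider $m$ linear equations in $x\in\mathbb K^n$ whose coefficients and right-hand sides depend affinely on scalar parameters $p_i,q_j\in\mathbb D$, where $i\in I$ and $j\in J$. Intervals and discs of positive radius reduce to $\mathbb D$ by an affine substitution, and those of radius zero are treated as constants.

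We assume that each $q_j$ occurs in only one equation. Then $J$ splits into sets $J_1,\dots,J_m$, possibly empty, and the system has the form

$$z_k+\sum_{i\in I}g_{ki}p_i=\sum_{j\in J_k}h_jq_j,\qquad k=1,\dots,m,\tag{15}$$

where $z_k,g_{ki},h_j$ are affine functions of $x$.

**Definition 4.** An *observation graph* is a directed acyclic graph $G$ on $I\cup J$ with no arcs entering $I$. A strategy specifies each $q_j\in\mathbb D$ as a function of the parameters at the tails of the arcs entering $j$. A vector $x$ is a *$G$-solution* if some strategy makes (15) true for all $p\in\mathbb D^I$.

For $S\subseteq I$, let $R_k(S)$ be the set of vertices of $J_k$ that can be reached from $S$ by a directed path. We use the following condition.

> (R) If $p_i$ occurs in equation $k$ and $j\in J_k$ can be reached from $i$, then some path from $i$ to $j$ has all its vertices, except $i$, in $J_k$.

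Condition (R) holds for every graph when $m=1$. It also holds when $G$ is transitive, and when no arc joins two different sets $J_k$. In particular, it holds for all systems of Section 1, with each nonconstant entry regarded as a separate parameter.

In robust optimization, affine rules with prescribed information are used as a tractable restriction on strategies [18]. For the present systems this restriction loses nothing.

**Theorem 6.** Let $G$ be an observation graph for (15) that satisfies (R). For each $x$, the following are equivalent:

(a) $x$ is a $G$-solution;

(b) for all $k$ and all $S\subseteq I$,

$$|z_k|+\sum_{i\in I}|g_{ki}|\le\sum_{j\in J_k}|h_j|,\qquad\sum_{i\in S}|g_{ki}|\le\sum_{j\in R_k(S)}|h_j|;$$

(c) $x$ is a $G$-solution with a strategy consisting of affine functions.

For $\mathbb K=\mathbb R$, with rational data and rational $x$, one can test (a), and construct an affine strategy when it holds, in polynomial time.

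**Proof.** Fix $k$, and put $s_i=|g_{ki}|$ and $r_j=|h_j|$. Multiplying $p_i$ and $q_j$ by suitable constants of modulus one gives variables $\xi_i,\eta_j\in\mathbb D$ in which equation $k$ becomes

$$z_k+\sum_{i\in I}s_i\xi_i=\sum_{j\in J_k}r_j\eta_j.\tag{16}$$

(a)⇒(b). Choose $\omega$ with $|\omega|=1$ and $z_k=\omega|z_k|$. Setting all $\xi_i=\omega$ in (16) gives the first inequality.

Next set $\xi_i=0$ outside $S$, and compare the two choices $\xi_i=1$ on $S$ and $\xi_i=-1$ on $S$. By induction along an acyclic order of $G$, every existential parameter that cannot be reached from $S$ takes the same value in both cases. Subtracting the two instances of (16) gives $2s(S)\le2r(R_k(S))$.

(b)⇒(c). If $J_k$ is empty, (b) makes equation $k$ trivial. Otherwise apply Lemma 2, with $\mathbb F=\mathbb R$, to the reachability relation between $I$ and $J_k$. This gives numbers $w_{ij}$ satisfying (7), with $J_k$ in place of $J$.

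If $w_{ij}>0$, then $s_i>0$, so (R) provides a path from $i$ to $j$ through $J_k$. Send the amount $w_{ij}$ along this path. Let $\varphi(v,j)$ be the total amount on the arc $(v,j)$, or zero if there is no such arc.

The total amount leaving $i\in I$ is $s_i$. If $\alpha_j$ and $\beta_j$ are the total amounts entering and leaving $j\in J_k$, then

$$\alpha_j=\beta_j+\sum_iw_{ij}.$$

Put $\sigma_j=r_j-\sum_iw_{ij}\ge0$ and

$$M_j=\sigma_j+\alpha_j=r_j+\beta_j.$$

The first inequality in (b) gives $\sum_{j\in J_k}\sigma_j\ge|z_k|$. So there is $t\in\mathbb D$ with $t\sum_{j\in J_k}\sigma_j=z_k$.

Following an acyclic order, define $\eta_j$ for $j\in J_k$ by

$$M_j\eta_j=\sigma_jt+\sum_{i\in I}\varphi(i,j)\xi_i+\sum_{l\in J_k}\varphi(l,j)\eta_l.\tag{17}$$

If $M_j=0$, all coefficients in (17) vanish and we put $\eta_j=0$. Otherwise $\eta_j$ is a convex combination of $t$ and of variables observed by $j$. In both cases it is an affine function of the observed parameters, with values in $\mathbb D$.

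Summing (17) over $j\in J_k$ gives

$$\sum_{j\in J_k}(r_j+\beta_j)\eta_j=z_k+\sum_{i\in I}s_i\xi_i+\sum_{l\in J_k}\beta_l\eta_l,$$

which is (16). The sets $J_k$ are disjoint, so the rules constructed for the different equations together form one strategy.

The implication (c)⇒(a) is immediate.

Finally, for each $k$ the second family of inequalities in (b) is equivalent to the existence of the numbers $w_{ij}$. One direction is Lemma 2, and the other follows by summing (7). Their existence is decided, and their values are found, by one maximum-flow computation. The paths and the coefficients of (17) are then computed in polynomial time. This proves the theorem.

**Remark 3.** Theorem 6 gives additional information for a linear prefix too. Let each existential parameter observe only the preceding existential parameter of its own equation and the universal parameters chosen since then. The first one in each equation observes all earlier universal parameters. This graph satisfies (R) and has the same sets $R_k(S)$ as the graph in which the whole history is observed. So the solution set is unchanged, and affine rules suffice.

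**Remark 4.** Condition (R) cannot be dropped. Take the equations $0=q_1$ and $p_1=q_2$, with arcs $p_1\to q_1\to q_2$. The inequalities in (b) hold. But $q_1$ must be zero, so $q_2$ is constant and cannot equal $p_1$ identically.

The restriction of each $q_j$ to one equation also matters. Without it, even the real $\forall\exists$ case includes zonotope containment, which is co-NP-complete [19].

## Conclusion

The description of Lakeyev and Sharaya extends from linear prefixes to all finite branching prefixes. It holds when $\mathbb F$ has the Riesz property, the existential images $\mathbf A''_jx$ are intervals, and the universal images $\mathbf A'_ix$ have suprema and infima (Theorem 3). It consists of one inclusion and one inequality for each essential set. In general none of these inequalities can be omitted, and the Riesz property is necessary.

The form with moduli holds in the spaces of [6], and also when $\mathbb F$ is a K-space and $\mathbb E$ has a generating cone (Theorem 5). In finite dimensions with coordinatewise order, an equivalent AE-system may need exponentially many equations. Nevertheless, affine strategies suffice there, and membership can be tested in polynomial time for rational data. The last two conclusions remain valid for the real systems (15) with observation graphs satisfying (R) (Theorem 6).
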